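# The Best Compromise Between Utilitarian Welfare and Representation for Symmetric Consistent Multiwinner Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approval-based multiwinner rule can guarantee constant fractions of both the optimal utilitarian welfare and the optimal number of represented voters. We ask what remains possible if the rule must be anonymous, neutral, and consistent under merging electorates. For every fixed representation guarantee $r\in(0,1)$, we determine the best utilitarian guarantee of such a rule up to a factor $1+o(1)$, as the committee size $k$ grows and with no bound on the number of candidates. It is
$$\sqrt{\frac{(4-2\tau)(1-r)}{rk}},$$
where $\tau$ is the least number in $[0,1]$ with $\int_0^1\exp(x^{1-\tau}-1)\,dx\ge r$. The tradeoff thus changes form at $r=1-1/e$, although no computational restriction is imposed. Proportional Approval Voting is asymptotically optimal for $r=1/2$. More generally, for $r\le 1-1/e$, a Thiele method with a fixed non-increasing weight sequence can be asymptotically optimal only if its seat shares in party-list elections converge to the vote shares.

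## 1 Introduction

An approval-based multiwinner rule elects $k$ candidates on the basis of the sets of candidates that the voters approve. Two standards for judging the outcome are in common use. The utilitarian standard counts the approvals that the committee collects, and is optimized by Approval Voting (AV). The representation standard counts the voters who approve at least one member, and is optimized by the Chamberlin–Courant rule (CC).

Lackner and Skowron (2020) measure a rule by the fraction of each optimum that it secures in the worst case. Proportional Approval Voting (PAV), for instance, has a utilitarian guarantee of order $1/\sqrt k$ and a representation guarantee of about $1/2$. They consider the hypothesis that proportionality is the best compromise between the two standards, and they reject it. Their rule $\alpha$-CC-AV, which fills an $\alpha$-fraction of the seats by CC and the rest by AV, makes both guarantees constant.

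There is, however, a property that AV, CC, and PAV share. If two electorates have a winning committee in common, then their common winners are exactly the winners of the joint election. This is *consistency*. It is natural to expect a compromise between two rules to keep a basic property of both, so we ask: **what is the best compromise that a consistent rule can achieve?**

### 1.1 Methodology

We optimize over all rules that are consistent and *symmetric* (anonymous and neutral). Let $F_k(r)$ be the best utilitarian guarantee of such a rule, subject to a representation guarantee of at least $r$. We assume neither continuity nor efficiency. A rule may depend arbitrarily on $k$ and on the number of candidates, and it may treat ballots of different sizes differently.

**Lower bounds** on $F_k(r)$ come from explicit Thiele methods.

**Upper bounds** take three steps. We replace the rule by a scoring function, which need not be concave or monotone. Linear programming duality then turns its representation guarantee into a random exchange of committee members. Finally, we show that large exchanges limit the utilitarian guarantee, while small exchanges limit the representation guarantee. The parameter $\tau$ measures the size of the exchange.

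| $r$ | $\tau$ | $\lim_k\sqrt k\,F_k(r)$ |
|---|---|---|
| $1/3$ | $0$ | $2.828$ |
| $1/2$ | $0$ | $2$ (attained by PAV) |
| $1-1/e\approx0.632$ | $0$ | $1.526$ |
| $2/e\approx0.736$ | $1/2$ | $1.038$ |
| $3-6/e\approx0.793$ | $2/3$ | $0.835$ |

*Table 1: Points on the optimal tradeoff for symmetric consistent rules (rounded).*

### 1.2 Contribution

- We determine $\lim_k\sqrt k\,F_k(r)$ for every fixed $r\in(0,1)$ (Theorem 1).
- For every $k\ge2$ and $1/k\le r\le1-1/e$, we determine $F_k(r)$ within an additive $1/k$ (Theorem 2). A symmetric consistent rule with a constant utilitarian guarantee has representation guarantee $O(1/k)$, the same order as AV.
- We recover a form of the rejected hypothesis. Among Thiele methods with a fixed non-increasing weight sequence and representation guarantee $r\in(0,1-1/e]$, the asymptotically optimal ones are exactly those with $w_j\sim\frac{1-r}{rj}$. All of these are asymptotically proportional on party lists (Theorem 3).
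- Two constant guarantees become possible again if consistency is weakened to an inclusion or, on large candidate sets, if neutrality is dropped (Proposition 3).

### 1.3 Related Work

The two guarantees have mostly been optimized subject to proportionality axioms. Elkind et al. (2022) do so for justified representation. Brill and Peters (2024) obtain a utilitarian guarantee of $2/\sqrt k-1/k$ together with a representation guarantee of $3/4-2/\sqrt k$ and the axiom EJR+. By Theorem 1, a symmetric consistent rule whose representation guarantee tends to $3/4$ achieves asymptotically less than half of that utilitarian guarantee.

For individual rules, Skowron (2021) bounds the utilitarian guarantees of convex Thiele methods and compares them with their proportionality degrees. Baychkov (2026) improves the utilitarian bound for PAV, and Peters, Vaish, and Yadav (2026) separate the efficiency of its local and global optima. To our knowledge, the optimal tradeoff between the two guarantees has not been determined even within the Thiele methods.

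Our reduction to scoring functions uses the convex cones of Young (1975). Lackner and Skowron (2021) characterize consistent rules that output rankings of committees. Dong and Lederer (2024) characterize Thiele methods as choice rules, additionally assuming continuity and independence of losers. We follow their plan of passing from adjacent to distant committees, but have neither of these axioms available.

We also borrow from utility design for covering games. Our weights for $r\le1-1/e$ are rescaled and truncated versions of those of Gairing (2009); see also Filmus and Ward (2012). The case $t=0$ of Lemma 2 is essentially Gairing's argument. Linear programs over symmetric types are used by Paccagnan, Chandan, and Marden (2018). The quantity $\max_j jw_{j+1}$ appears in the tradeoff between the prices of anarchy and stability (Ramaswamy, Paccagnan, and Marden, 2017).

### 1.4 Structure of the Paper

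Section 2 fixes notation. Section 3 states the main theorems and constructs the optimal rules. Section 4 treats proportionality, Section 5 the axioms, and Section 6 open questions. The two propositions behind the upper bounds are proved in the appendix.

## 2 Basic Definitions and Multiwinner Voting Rules

Let $C$ be a set of $m\ge k$ candidates, where $k\ge2$. A *profile* $A$ assigns a nonempty ballot $A(i)\subseteq C$ to each voter $i$. A *committee* is a $k$-element subset of $C$. For $W\subseteq C$ and a function $f$, put
$$\mathrm{sc}_f(A,W)=\sum_i f(|A(i)\cap W|).$$
The choices $f(j)=j$ and $f(j)=\min(j,1)$ give $\mathrm{sc}_{\rm av}$ and $\mathrm{sc}_{\rm cc}$. A voter is *represented* by $W$ if she approves one of its members. In constructions we give voters rational weights, which can be realized by copying voters.

A *rule* $\mathcal R$ returns a nonempty set of committees for every finite candidate set and every profile.

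**Definition 1** (Lackner and Skowron, 2020). The *utilitarian ratio* of a set $W$ is $\mathrm{sc}_{\rm av}(A,W)$ divided by the largest AV-score of a committee. The *utilitarian guarantee* $\kappa_{\rm av}(k)$ of a rule is the infimum of this ratio over all candidate sets, profiles, and winning committees. The *representation ratio* and the *representation guarantee* $\kappa_{\rm cc}(k)$ are defined in the same way from $\mathrm{sc}_{\rm cc}$.

**Definition 2.** A rule is *symmetric* if renaming the voters leaves the outcome unchanged (anonymity) and permuting the candidates permutes the outcome accordingly (neutrality). It is *consistent* if
$$\mathcal R(A+A')=\mathcal R(A)\cap\mathcal R(A')$$
whenever the right-hand side is nonempty. Here $A+A'$ joins two profiles with disjoint electorates.

**Thiele methods.** A *weight sequence* is a sequence $1=w_1\ge w_2\ge\dots\ge0$. Its Thiele method returns the committees that maximize $\mathrm{sc}_f$ for $f(j)=w_1+\dots+w_j$. These methods are symmetric and consistent. PAV has $w_j=1/j$.

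## 3 Worst-Case Guarantees of Consistent Rules

For $r\in(0,1]$, let $F_k(r)$ be the supremum of $\kappa_{\rm av}(k)$ over all symmetric consistent rules with $\kappa_{\rm cc}(k)\ge r$. Throughout, we write
$$\theta=\frac{1-r}{r},\qquad \Lambda(\tau)=\int_0^1\exp(x^{1-\tau}-1)\,dx .$$
The function $\Lambda$ is continuous and strictly increasing, with $\Lambda(0)=1-1/e$ and $\Lambda(1)=1$. Let $\tau_r$ be the least $\tau\in[0,1]$ with $\Lambda(\tau)\ge r$.

**Theorem 1.** *For every fixed $r\in(0,1)$,*
$$\lim_{k\to\infty}\sqrt k\,F_k(r)=\sqrt{(4-2\tau_r)\,\theta}.$$

**Theorem 2.** *For all $k\ge2$ and $r\in(0,1]$, we have $F_k(r)\le2\sqrt{\theta/k}+1/k$. If $1/k\le r\le1-1/e$, then*
$$\left|F_k(r)-\left(2\sqrt{\frac\theta k}-\frac\theta k\right)\right|\le\frac1k .$$

We begin with the lower bounds. The first lemma refines the swap argument that Lackner and Skowron use for PAV.

**Lemma 1.** *If a weight sequence satisfies $j+(k-j)w_{j+1}\ge uk$ for $j=0,\dots,k$, then its Thiele method has $\kappa_{\rm av}(k)\ge u$.*

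*Proof.* The case $j=k$ shows that $u\le1$. Let $W$ be a winner, let $O\ne W$ be AV-optimal, and put $d=|W\setminus O|$. Consider a voter who approves $a$ members of $W\setminus O$, $b$ of $O\setminus W$, and $z$ of $W\cap O$. Put $j=a+z$ and $w_0=0$. Sum her score changes over all $d^2$ swaps between $W\setminus O$ and $O\setminus W$, and divide by $d$. The result is the left-hand side of
$$b\Big(1-\frac ad\Big)w_{j+1}-a\Big(1-\frac bd\Big)w_j\ \ge\ u(b+z)-j. \tag{1}$$
Both sides are affine in $b$, so it suffices to check (1) for $b=0$ and $b=d$. For $b=0$, it follows from $w_j,u\le1$. For $b=d$, it reads $j+(k'-j)w_{j+1}\ge uk'$ with $k'=d+z\le k$. This holds because
$$w_{j+1}+(1-w_{j+1})\frac j{k'}\ge w_{j+1}+(1-w_{j+1})\frac jk\ge u.$$
No swap improves $W$. Summing (1) over the voters therefore gives $0\ge u\,\mathrm{sc}_{\rm av}(A,O)-\mathrm{sc}_{\rm av}(A,W)$. ∎

For representation, we also need exchanges of many members at once. Let $Y_{a,t}$ be the sum of independent $\mathrm{Bin}(a,1-t)$ and $\mathrm{Bernoulli}(t)$ variables, and put
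$$L_a(t)=\frac{f(a)-\mathbb E f(Y_{a,t})}{t}.$$
This is a polynomial in $t$. We have $L_0\equiv-1$, and $L_a(0)=aw_a-w_{a+1}$ for $a\ge1$.

**Lemma 2.** *Let $\mu$ be a probability distribution on $[0,1]$. If a weight sequence satisfies $\int L_a\,d\mu\le\theta$ for $a=1,\dots,k$, then its Thiele method has $\kappa_{\rm cc}(k)\ge1/(1+\theta)$.*

*Proof.* Let $W$ be a winner and let $O$ be CC-optimal. Pair the members of $W\setminus O$ with those of $O\setminus W$, and swap each pair independently with probability $t>0$.

Consider a voter with $a$ representatives in $W$ who approves some $o\in O$. Suppose that $o\in W$, or that $o$ is paired with a candidate she approves. Then her new number of representatives stochastically dominates $1+\mathrm{Bin}(a-1,1-t)$. In the remaining case it dominates $Y_{a,t}$. In both cases, by concavity of $f$, her expected score is at least $\mathbb Ef(Y_{a,t})$.

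A voter who approves nobody in $O$ has expected score at least $\mathbb Ef(\mathrm{Bin}(a,1-t))\ge\mathbb Ef(Y_{a,t})-t$. Since $W$ is a winner,
$$0\ge-\sum_iL_{|A(i)\cap W|}(t)-\big(n-\mathrm{sc}_{\rm cc}(A,O)\big),$$
where $n$ is the number of voters. By continuity this also holds at $t=0$. Integration gives $0\ge\mathrm{sc}_{\rm cc}(A,O)-(1+\theta)\,\mathrm{sc}_{\rm cc}(A,W)$. ∎

*Proof of the lower bound in Theorem 2.* Here $\theta\ge1/(e-1)$. Put
$$g_j=\int_0^1s^{j-1}e^{1-s}\,ds,\qquad w_j=\min(1,\theta g_j).$$
The sequence $g_j$ decreases, $g_1=e-1$, and $g_j\ge1/j$. In particular, $w$ is a weight sequence. Integration by parts gives $ag_a-g_{a+1}=1$.

If $w_{a+1}=\theta g_{a+1}$, then $aw_a-w_{a+1}\le\theta$. Otherwise $w_a=w_{a+1}=1\le\theta g_{a+1}$, and
$$aw_a-w_{a+1}=a-1\le\theta(a-1)g_{a+1}\le\theta(ag_a-g_{a+1})=\theta.$$
Lemma 2, with $\mu$ concentrated at $0$, gives $\kappa_{\rm cc}(k)\ge r$.

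For every $c>0$, the inequality of arithmetic and geometric means gives
$$j+(k-j)\frac c{j+1}=(j+1)+\frac{c(k+1)}{j+1}-c-1\ \ge\ 2\sqrt{ck}-c-1. \tag{2}$$
We have $w_{j+1}\ge\min(1,\theta/(j+1))$ and $k\ge2\sqrt{\theta k}-\theta$. Hence Lemma 1 and (2) give $k\,\kappa_{\rm av}(k)\ge2\sqrt{\theta k}-\theta-1$. ∎

Beyond $1-1/e$, we combine single swaps with an exchange of almost the whole committee. For $0<\tau<1$, put $\rho=\tau/(1-\tau)$ and $I(\rho)=\int_0^1v^\rho e^{v-1}dv$. The substitution $x=v^{1+\rho}$ and integration by parts give
$$\Lambda(\tau)=(1+\rho)I(\rho)=1-I(\rho+1). \tag{3}$$

*Proof of the lower bound in Theorem 1.* The preceding proof covers $r\le1-1/e$. For larger $r$, fix $\tau\in(\tau_r,1)$ and put
$$\theta'=\frac1{\Lambda(\tau)}-1<\theta,\qquad u=\sqrt{\frac{(4-2\tau)\theta'}{k}} .$$
Let $\varphi(s)=(1-s)^\rho e^{-s}/I(\rho)$, which is a probability density on $[0,1]$. Define the weight sequence
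$$w_j=\frac{\lambda_j+v_j}{1+u},\qquad\text{where}\quad \lambda_j=\int_0^1s^{j-1}\varphi(s)\,ds,\quad v_j=\max\Big(0,\,u-\frac{j-1}k\Big).$$

*Utilitarian guarantee.* For $0\le j\le k$ we have $j/k+(1-j/k)v_{j+1}\ge u-u^2$. By Lemma 1, $\kappa_{\rm av}(k)\ge u(1-u)/(1+u)=(1-o(1))u$.

*Representation guarantee.* Since $\rho>0$, the sum $S=\sum_j\lambda_j=\int\varphi(s)/(1-s)\,ds$ is finite. As $\lambda_a$ decreases, this implies $a\lambda_a\to0$. Integration by parts and the geometric series give
$$a\lambda_a-\lambda_{a+1}=\rho\int_0^1\frac{s^a\varphi(s)}{1-s}\,ds,\qquad \sum_{j=2}^a\lambda_j=\int_0^1\frac{(s-s^a)\varphi(s)}{1-s}\,ds .$$
Since $(1-\tau)\rho=\tau$, the following combination does not depend on $a$. Evaluating it at $a=1$ and using (3), we get
$$(1-\tau)(a\lambda_a-\lambda_{a+1})+\tau\sum_{j=2}^a\lambda_j=(1-\tau)(1-\lambda_2)=\frac{I(\rho+1)}{(1+\rho)I(\rho)}=\theta'. \tag{4}$$

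Fix a small $\varepsilon>0$, and let $M_a=(1-\tau)L_a(0)+\tau L_a(1-\varepsilon)$. This expression is linear in the weights, so we treat $\lambda$ and $v$ separately.

For $\lambda$ we have $\mathbb Ef(Y_{a,1-\varepsilon})\ge1-\varepsilon$, so (4) gives
$$M_a(\lambda)\le\theta'+\frac{\varepsilon S}{1-\varepsilon}\quad\text{for all }a\ge1.$$
Moreover, $M_a(\lambda)\to0$ as $a\to\infty$, because $a\lambda_a\to0$ and both $f(a)$ and $\mathbb Ef(Y_{a,1-\varepsilon})$ tend to $S$. Choose $a_0$, independently of $k$, such that $M_a(\lambda)\le\varepsilon$ for $a>a_0$.

For $v$ we have
$$(1-\varepsilon)M_a(v)\le(1-\tau)av_a+\tau\sum_{j\le a}v_j.$$
If $a-1\le uk$, the right-hand side equals
$$ua-\Big(1-\frac\tau2\Big)\frac{a(a-1)}k\ \le\ u+\frac{u^2k}{4-2\tau}=u+\theta'.$$
For larger $a$, it is at most its value at the last index in this range. It is also always at most $au$.

Use the bound $a_0u=o(1)$ for $a\le a_0$, and the bound $u+\theta'$ for $a>a_0$. This gives $M_a(w)\le\theta'+O(\varepsilon)+o(1)$, uniformly in $a$. For small $\varepsilon$ and large $k$ this is at most $\theta$, so Lemma 2 gives $\kappa_{\rm cc}(k)\ge r$. Finally, let $\tau$ decrease to $\tau_r$. ∎

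For the upper bounds, we pass from an arbitrary rule to a single function.

**Definition 3.** Let $f\colon\{0,\dots,k\}\to[-\infty,\infty)$ satisfy $f(0)=0$ and $f(1)=1$. We say that $f$ *supports* $(u,r)$ if the following holds for every profile on $2k$ candidates. Among the sets of at most $k$ candidates, some maximizer of $\mathrm{sc}_f$ has utilitarian ratio at least $u$ and representation ratio at least $r$.

**Proposition 1.** *If a symmetric consistent rule has $\kappa_{\rm av}(k)\ge u$ and $\kappa_{\rm cc}(k)\ge r>0$, then some function supports $(u,r)$.*

Let $\hat f$ be the least non-decreasing concave function on $[0,k]$ that lies above $f$, and put $\hat w_j=\hat f(j)-\hat f(j-1)$.

**Proposition 2.** *Suppose that $f$ supports $(u,r)$, where $r>0$.*

*(a) For $1\le j<k$, we have $\dfrac{uk-j}{k-j}\le\hat w_{j+1}\le\dfrac\theta j$.*

*(b) If $u>1/k$, there is a $\tau\in(0,1]$ with $\ k(u-1/k)^2\le(4-2\tau)\theta\ $ and $\ \Lambda(\tau)\ge r-2/\sqrt k$.*

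*Proof of the upper bounds in Theorems 1 and 2.* Let $u$ be the utilitarian guarantee of a symmetric consistent rule with $\kappa_{\rm cc}(k)\ge r$. By Propositions 1 and 2(a), $uk\le j+\theta k/j-\theta$ for $1\le j<k$. The same inequality is trivial for $j=k$.

If $\theta\le k$, take $j=\max(1,\lceil\sqrt{\theta k}\rceil)$ to obtain $uk\le2\sqrt{\theta k}-\theta+1$. If $\theta>k$, the bound $u\le1$ suffices. This proves Theorem 2.

By Proposition 2(b),
$$\sqrt k\,u\le\frac1{\sqrt k}+\sqrt{\big(4-2\tau_{r-2/\sqrt k}\big)\theta}.$$
Theorem 1 follows because $\tau_r$ is continuous in $r$. ∎

## 4 Proportionality as a Consistent Compromise

The definition of $F_k$ makes no reference to proportionality. Nevertheless, if one weight sequence is used for all committee sizes, good guarantees force it to be nearly harmonic.

Consider party-list elections with fixed numbers $n_1,\dots,n_p>0$ of voters. Each party has $k$ candidates of its own, and each voter approves exactly those of her party. A rule is *asymptotically proportional* if, in all such elections, the seat shares converge to the vote shares as $k\to\infty$.

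**Theorem 3.** *Consider a Thiele method whose non-increasing weight sequence does not depend on $k$, and let $r=\inf_k\kappa_{\rm cc}(k)$.*

*(a) We have both $r>0$ and $\kappa_{\rm av}(k)=\Omega(1/\sqrt k)$ if and only if $w_j=\Theta(1/j)$.*

*(b) Suppose that $0<r\le1-1/e$. Then $\kappa_{\rm av}(k)/F_k(r)\to1$ if and only if $jw_j\to\theta$. In that case the method is asymptotically proportional.*

*Proof.* The function $f$ of the method supports $(\kappa_{\rm av}(k),r)$, and $\hat w_j=w_j$. If $r>0$, Proposition 2(a) and $w_{j+1}\ge0$ give
$$\kappa_{\rm av}(k)-\frac jk\le w_{j+1}\le\frac\theta j\qquad(1\le j<k). \tag{5}$$

(a) Suppose that $r>0$ and $\kappa_{\rm av}(k)\ge c/\sqrt k$ for large $k$. Taking $k=\lceil4j^2/c^2\rceil$ in (5) gives $w_j=\Theta(1/j)$. Conversely, suppose that $c\le jw_j\le c'$ for all $j$. Then Lemma 2 gives $r\ge1/(1+c')$, and Lemma 1 with (2) gives $\kappa_{\rm av}(k)=\Omega(1/\sqrt k)$.

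(b) By Theorem 1, $F_k(r)\sim2\sqrt{\theta/k}$. If $\kappa_{\rm av}(k)\sim F_k(r)$, taking $k=\lceil j^2/\theta\rceil$ in (5) gives $jw_{j+1}\to\theta$.

Conversely, let $jw_j\to\theta$ and $0<c<\theta$. Then $w_{j+1}\ge c/(j+1)$ for all but finitely many $j$. Each exceptional $j$ has $w_{j+1}>0$, and hence $(k-j)w_{j+1}=\Omega(k)$. Lemma 1 and (2) give $\kappa_{\rm av}(k)\ge(2-o(1))\sqrt{c/k}$. Since $\kappa_{\rm av}(k)\le F_k(r)$, the equivalence follows.

Finally, let party $i$ receive $k_i$ seats. Optimality gives $n_iw_{k_i}\ge n_lw_{k_l+1}$ whenever $i\ne l$ and $k_i\ge1$. The weights are positive and tend to zero. Applying the inequality to a party $i$ with the most seats therefore shows that every $k_l$ tends to infinity. It then gives $n_i/k_i\ge(1-o(1))\,n_l/k_l$ for all $i$ and $l$. ∎

PAV has $r=1/2$ (Lackner and Skowron, 2020), so (b) applies to it. No symmetric consistent rule with representation guarantee $1/2$ improves even the leading constant of its utilitarian guarantee.

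## 5 The Role of the Axioms

The proof of Proposition 1 uses only arbitrarily large candidate sets. Our upper bounds therefore remain valid if the guarantees are required only for $m\ge4^k+k$. Both of the following relaxations invalidate them.

**Proposition 3.** *Let $1\le a\le k-2$.*

*(a) Some symmetric rule satisfying $\mathcal R(A)\cap\mathcal R(A')\subseteq\mathcal R(A+A')$ has $\kappa_{\rm av}(k)\ge a/k$ and $\kappa_{\rm cc}(k)\ge(k-a)/k$.*

*(b) On every set of $m\ge4^k+k$ candidates, some anonymous consistent rule always achieves utilitarian ratio at least $a/k$ and representation ratio at least $(k-a-1)/k$.*

*Proof.* For either score, a best set of $j\le k$ candidates obtains at least $j/k$ of the optimum. To see this, take a random $j$-subset of an optimal committee.

(a) Return all committees that achieve both ratios. Such committees exist by the preceding observation. The inclusion holds because scores are additive and optima are subadditive.

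(b) Consider pairs $(X,Y)$ of sets of sizes $a$ and $k-a-1$. Each pair is contained in at least $m-k+1$ committees, and each committee contains at most $4^k$ pairs. By Hall's theorem, there is an injective map $\iota$ from pairs to committees with $X\cup Y\subseteq\iota(X,Y)$.

Return $\iota(X,Y)$, where $X$ maximizes the AV-score and $Y$ maximizes the CC-score, with ties broken by fixed orders on sets. Two profiles with the same outcome have the same pair $(X,Y)$. This pair is then also chosen for their sum. ∎

In (b), the name of a spare candidate records which seats were filled by which rule. Papasotiropoulos and Schierreich (2026) have shown that dropping neutrality removes a different, computational, obstacle for consistent rules.

## 6 Conclusions and Directions for Future Research

A utilitarian guarantee of order $1/\sqrt k$ is usually regarded as the price of proportionality. Symmetry and consistency impose the same order on every rule that guarantees a constant fraction of the optimal representation. Within this class, PAV is an asymptotically optimal compromise.

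Three questions remain open. For $r>1-1/e$ our weights depend on $k$, and we have not determined the best tradeoff for a fixed sequence in this range. We have also not determined how the tradeoff improves when the number of candidates is bounded in terms of $k$. Finally, we do not know whether anonymity is needed.

## A Proof Details from Section 3: The Reduction

We first treat profiles in which all ballots have the same size.

**Lemma 3.** *Let $\mathcal R$ be symmetric and consistent with $\kappa_{\rm cc}(k)\ge r>0$, and let $m>4k+2k^2/r$. There is a function $f\colon\{0,\dots,k\}\to\mathbb R$ with $f(0)=0$ and $\max f=1$ such that every winner maximizes $\mathrm{sc}_f$ whenever there are $m$ candidates and all ballots have size $2k$.*

*Proof.* **Step 1: separating hyperplanes.** Regard a profile as a vector of multiplicities, indexed by the ballots of size $2k$. By neutrality, all committees win on the all-ones vector $\mathbf 1$. By consistency, neither adding $\mathbf 1$ nor multiplying by a positive integer changes the outcome. Thus $\mathcal R$ extends to a neutral, consistent map on all rational vectors.

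Let $K_W$ be the closure of the set of rational vectors on which $W$ wins. These closed convex cones cover the real vector space and are images of one another under permutations. Hence each has nonempty interior. Moreover, $W$ wins at every rational interior point of $K_W$, since such a point is a rational convex combination of points where $W$ wins.

Let $P_c$ be the profile with one copy of each ballot containing $c$. A committee without $c$ represents at most a fraction $k(2k-1)/(m-1)<r$ of its voters. By the guarantee and neutrality, $\mathcal R(P_c)$ consists exactly of the committees containing $c$.

For $W\ne O$, the interiors of $K_W$ and $K_O$ are disjoint. Otherwise, take a rational $q$ in both and $c\in W\setminus O$. For small rational $\varepsilon>0$, the committee $W$ wins at $q-\varepsilon P_c$. Consistency then gives $\mathcal R(q)\subseteq\mathcal R(P_c)$, although $O$ wins at $q$.

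Hence there is a nonzero linear functional $h_{W,O}$ that is nonnegative on $K_W$ and nonpositive on $K_O$. It is positive on the interior of $K_W$. Replace $h_{W,O}(q)$ by
$$\sum_\omega\big(h_{\omega W,\omega O}(\omega q)-h_{\omega O,\omega W}(\omega q)\big),$$
where $\omega$ ranges over the permutations of the candidates. This keeps the sign properties, makes the family equivariant, and gives $h_{O,W}=-h_{W,O}$. In particular,
$$h_{W,O}(q)=0\quad\text{if $q$ is fixed by a permutation that exchanges $W$ and $O$.} \tag{6}$$

Call $|W\setminus O|$ the *distance* between $W$ and $O$. At distance 1, the functional vanishes on ballots containing both or neither of the two differing candidates. On a ballot $B$ containing only the one in $W$, its value depends only on $j=|B\cap W|$. Define $f$ by setting $f(0)=0$ and letting $f(j)-f(j-1)$ be this value. Then $f$ is nonconstant. Writing $s_q(U)=\sum_Bq_Bf(|B\cap U|)$, we have
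$$h_{W,O}(q)=s_q(W)-s_q(O)\quad\text{at distance 1}. \tag{7}$$

**Step 2: test vectors.** Let $|Z|\le2k$, and let $E,T\subseteq Z$ be disjoint, with $|E|=\ell$, $|T|=i$, and $\ell+i\le k$. For each $T'\subseteq T$, fill $E\cup T'$ up to size $2k$ with candidates outside $Z$, and give this ballot the coefficient $(-1)^{i-|T'|}$. For committees $U$ with $E\subseteq U\subseteq Z$, the resulting vector $q$ satisfies
$$s_q(U)=\Delta^if(\ell)\cdot[T\subseteq U], \tag{8}$$
where $\Delta$ is the forward difference. Indeed, if some member of $T$ is missing from $U$, the terms cancel in pairs.

**Step 3: the profiles $P_c$ affect the scores.** By symmetry,
$$h_{W,O}(P_c)=\gamma_d\big([c\in W]-[c\in O]\big),$$
where $\gamma_d\ge0$ depends only on the distance $d$. We claim that $\gamma_1>0$.

First, some $\gamma_d$ is positive. Otherwise, take a profile $q$ in the interior of $K_W$ and a candidate $c\notin W$. Every $h_{W,O}$ is positive at $q+MP_c$, so $W$ wins there for all $M\in\mathbb N$. For large $M$, this contradicts the representation guarantee.

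Now suppose that $\gamma_1=0$ and $\gamma_d>0$. Take a set $X$ of $2k-1$ candidates and a candidate $z\notin X$. Since $f$ is nonconstant, $\Delta^if(0)\ne0$ for some $1\le i\le k$. Sum the vectors (8), with $E=\emptyset$, over all $i$-subsets of $Z=X\cup\{z\}$ that contain $z$. After rescaling, we get a vector $q$ with $s_q(U)=[z\in U]$ for all committees $U\subseteq Z$.

Put $q'=q+M\sum_{c\in X}P_c$ with $M$ large. If $U\not\subseteq X$, remove $d$ members of $U$, including one outside $X$, and add $d$ members of $X\setminus U$. The resulting committee $O$ has more members in $X$, so $h_{U,O}(q')<0$. If $U\subseteq X$, let $O$ arise by swapping in $z$. Then $h_{U,O}(q')=-1$ by (7). Thus $q'$ lies in no cone, a contradiction.

We conclude that
$$s_{P_c}(U)=\text{const}+\gamma_1[c\in U],\qquad\gamma_1>0. \tag{9}$$

**Step 4: distant committees.** We show that $q\in K_W$ implies $s_q(W)\ge s_q(O)$ for all $O$. If $f$ is affine, scores are additive over candidates and (7) suffices. Otherwise we use induction on the distance $d$, with (7) as the base case.

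Let $d\ge2$ and $h=h_{W,O}$. Let $\Sigma$ be the set of committees $U$ with $W\cap O\subseteq U\subseteq W\cup O$. Every member of $\Sigma^\circ=\Sigma\setminus\{W,O\}$ has distance less than $d$ from both $W$ and $O$. Put $b(q)=\max_{U\in\Sigma^\circ}s_q(U)$ and
$$Q=\sum_{c\in W\cap O}P_c-\sum_{c\notin W\cup O}P_c.$$
By (6), $h(Q)=0$. By (9), $s_Q$ is constant on $\Sigma$, and every committee outside $\Sigma$ has a swap that strictly increases $s_Q$. Hence, for large $M$, the vector $q+MQ$ lies in $K_U$ for some $U\in\Sigma$.

If $s_q(W)>b(q)>s_q(O)$, the induction hypothesis forces $U=W$, so $h(q)\ge0$. The reverse inequalities give $h(q)\le0$. When the three values are equal, the perturbations $q\pm\varepsilon\sum_{c\in W}P_c$ produce these two cases. Therefore
$$s_q(W)=b(q)=s_q(O)\quad\Longrightarrow\quad h(q)=0. \tag{10}$$

There are $2\le i\le d$ and $0\le\ell\le k-d$ with $\Delta^if(\ell)\ne0$. Otherwise all second differences of $f$ would vanish, because
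$$\Delta^2f(\ell+j)=\sum_{l\le j}\binom jl\Delta^{2+l}f(\ell)\qquad(j\le d-2).$$
Take $Z=W\cup O$ and an $\ell$-subset $E$ of $W\cap O$. Sum the vectors (8) over all $i$-subsets of $W\setminus O$, and divide by $\Delta^if(\ell)$. Add the image of the result under an involution that exchanges $W\setminus O$ with $O\setminus W$ and fixes all other candidates. We obtain a vector $Q'$ with $h(Q')=0$ and
$$s_{Q'}(U)=\binom ai+\binom{d-a}i\quad\text{for }U\in\Sigma,\ a=|U\setminus O|.$$
This score is equal at $W$ and $O$, and strictly smaller on $\Sigma^\circ$.

Now let $s_q(W)=s_q(O)$. By the intermediate value theorem, $q+xQ'$ satisfies the premise of (10) for some real $x$. Hence $h(q)=0$. So $h$ is a nonzero multiple of $q\mapsto s_q(W)-s_q(O)$. Evaluating at $P_c$ for $c\in W\setminus O$ shows that the factor is positive. This completes the induction.

**Step 5: normalization.** Let $n_j^+$ and $n_j^-$ count the ballots of $P_c$ that meet a committee $U$ in exactly $j$ candidates, when $c\in U$ and when $c\notin U$, respectively. For $1\le j\le k$,
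$$\frac{n_j^-}{n_j^+}=\frac{\binom kj\binom{m-k-1}{2k-j-1}}{\binom{k-1}{j-1}\binom{m-k}{2k-j}}=\frac{k(2k-j)}{j(m-k)}<1.$$
Since $\sum_{j\ge1}f(j)(n_j^+-n_j^-)=\gamma_1>0$, some $f(j)$ is positive. We can thus rescale to $\max f=1$. ∎

*Proof of Proposition 1.* Let $f_m$ be the function from Lemma 3. Along a subsequence, $f_m$ converges to a function $f$ with values in $[-\infty,1]$, with $f(0)=0$ and $\max f=1$.

Let $A$ be a profile on a set $Z$ of $2k$ candidates. Add $k$ candidates whom nobody approves, and a pool of $m-3k$ further candidates. Split the weight of each voter equally among all ways of filling her ballot up to size $2k$ from the pool. Let $U_m$ be a winner of this profile. Along a further subsequence, $U=U_m\cap Z$ is constant.

For each original voter, the fraction $\varepsilon$ of her weight whose added candidates meet $U_m$ is at most $2k^2/(m-3k)$. This tends to zero, and filling ballots does not lower either optimum. Hence $U$ has utilitarian ratio at least $u$ and representation ratio at least $r$ in $A$.

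A voter with original ballot $B$ contributes at most $(1-\varepsilon)f_m(|B\cap U|)+\varepsilon$ to the score of $U_m$. Any $U'\subseteq Z$ with $|U'|\le k$ can be completed with unapproved candidates, and then has score exactly $\mathrm{sc}_{f_m}(A,U')$. In the limit, $\mathrm{sc}_f(A,U)\ge\mathrm{sc}_f(A,U')$.

It remains to show that $f(1)>0$, so that we can divide by it. Suppose that the least $j$ with $f(j)>0$ is at least 2. Take one voter for each $j$-subset of a committee $W$, and $M$ voters who approve only some $c\notin W$. Every set of at most $k$ candidates that contains $c$ has a lower $f$-score than $W$. For large $M$, every set without $c$ has representation ratio below $r$. This is a contradiction. ∎

## B Proof Details from Section 3: The Upper Bounds

The function $\Lambda$ enters through the following inequality for stick-breaking sequences.

**Lemma 4.** *Let $t_1,t_2,\dots$ be independent copies of a random variable $t$ that takes finitely many values in $(0,1]$. Put $p_n=t_n\prod_{l<n}(1-t_l)$ and $\tau=\mathbb Et^2/\mathbb Et$. Then*
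$$\mathbb E\prod_n(1-p_n)\ge1-\Lambda(\tau).$$

*Proof.* The case $\tau=1$ is trivial, so let $\tau<1$. We have $\sum_np_n=1$. Thus $H(z)=\prod_n(1-zp_n)$ is entire and bounded in modulus by $e^{|z|}$, and $G=\mathbb EH$ can be differentiated under the expectation.

For one realization, temporarily sort the $p_n$ in non-increasing order. For $z\in[0,1]$,
$$H''(z)=2\sum_{i<j}p_ip_j\prod_{n\ne i,j}(1-zp_n),$$
$$-H'''(z)=6\sum_{i<j}p_ip_j\prod_{n\ne i,j}(1-zp_n)\sum_{l>j}\frac{p_l}{1-zp_l}.$$
The innermost sum is at most 1. It is zero if $p_1=1$. Otherwise its numerators total at most $1-p_1$, and each denominator is at least $1-p_1$. Hence $0\le-G'''\le3G''$ on $[0,1]$.

Fix $z\in(0,1]$, and put $\Gamma(s)=(1-sz)\,G((1-s)z)$ for $s\in[0,1]$. Conditioning on $t_1$ gives $\mathbb E\Gamma(t)=G(z)=\Gamma(0)$. Furthermore,
$$\Gamma'''(s)=-z^3\big[(1-sz)\,G'''((1-s)z)+3G''((1-s)z)\big]\le0.$$
Interpolate $\Gamma$ by a quadratic at the nodes $0,0,1$. The error is $\Gamma'''(\xi)s^2(s-1)/6\ge0$ for some $\xi\in[0,1]$, so
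$$\Gamma(s)\ge\Gamma(0)+(s-s^2)\Gamma'(0)+s^2\big(\Gamma(1)-\Gamma(0)\big).$$
Substitute $s=t$, take expectations, and divide by $\mathbb Et$. Since $\Gamma'(0)=-z(G(z)+G'(z))$ and $\Gamma(1)=1-z$, we obtain
$$(1-\tau)\,z\,\big(G(z)+G'(z)\big)+\tau G(z)\ge\tau(1-z).$$
With $\rho=\tau/(1-\tau)$, this says that $(z^\rho e^{z-1}G(z))'\ge\rho z^{\rho-1}(1-z)e^{z-1}$. Integrating by parts and using (3),
$$G(1)\ge\int_0^1\rho z^{\rho-1}(1-z)e^{z-1}dz=I(\rho+1)=1-\Lambda(\tau).\qquad∎$$

*Proof of Proposition 2.* The function $\hat f$ is piecewise linear with integer breakpoints. Call $a$ a *corner* if it is the right endpoint of a maximal linear piece of positive slope. At a corner, $\hat f(a)=f(a)$.

**Step 1: the lower bound in (a).** Suppose that it fails for $j$. Choose a rational $\sigma$ with
$$\hat w_{j+1}<\frac1\sigma<\frac{uk-j}{k-j}\le1.$$
Let a voter of weight $\sigma$ approve $k$ candidates. Let each of the other $k$ candidates be approved by its own voter of weight 1.

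An optimal set contains $i$ of the former candidates and $k-i$ of the latter, where $i$ maximizes $\sigma f(i)-i$. The line of slope $1/\sigma$ through $(i,f(i))$ lies above $f$, and hence above $\hat f$. If $i>j$, this gives $\hat w_{j+1}\ge\hat w_i\ge1/\sigma$, which is false. So $i\le j$, and the utilitarian ratio is at most $(\sigma j+k-j)/(\sigma k)<u$. This is a contradiction.

**Step 2: $f(j)$ is finite for $j\le J:=\lceil rk\rceil$.** Take $k$ candidates, each approved by its own voter of weight 1. Spread a further weight $\eta>0$ over all $j$-subsets of these candidates. If $f(j)=-\infty$, an optimal set contains at most $j-1$ of them. Thus $rk\le j-1+\eta$ for every rational $\eta>0$, which implies $j>J$.

**Step 3: a random exchange.** Split the $2k$ candidates into two committees $W$ and $O$. We use the following types of voters. All choices are uniform and independent, which means that the weight of a type is spread equally over the possible ballots.

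- For $0\le a\le J$, the *light* type $a$ approves $a$ members of $W$. If $a<J$, it also approves one member of $O$.
- For each corner $a\ge2$, the *heavy* type $a$ approves $a$ members of $W$ and one member of $O$.

For a set $U\ne W$ of at most $k$ candidates, put $t=|W\setminus U|/k$ and $t'=|U\cap O|/k$. Then $t>0$ and $t'\le t$.

For a light type $v$, let $D_v(t,t')$ be its expected score change from $W$ to $U$. This is finite by Step 2. For the heavy type $v$ with parameter $a$, put
$$D_v(t,t')=\hat f\big(a-t(a-1)\big)-\hat f(a).$$
This bounds its expected score change from above, by Jensen's inequality and the monotonicity of $\hat f$. Finally, put
$$\delta_v=r\,[O\text{ represents }v]-[W\text{ represents }v].$$

No weights $x_v\ge0$ satisfy both $\sum_vx_v\delta_v>0$ and $\sum_vx_vD_v(t,t')<0$ for all pairs $(t,t')$. Such weights could be taken rational. They would make $W$ the unique optimal set, with representation ratio below $r$.

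By the theorem of the alternative, there are multipliers $\nu(t,t')\ge0$ and $\beta\ge0$, not all zero, with
$$\sum_{(t,t')}\nu(t,t')D_v(t,t')\ge\beta\delta_v\quad\text{for all }v.$$
The light type 0 has $D_v=t'$ and $\delta_v=r$, so $\nu\ne0$. Rescale so that $\nu$ is a probability distribution, and draw $(t,t')$ from it. Then
$$\mathbb ED_v\ge\beta\delta_v\quad\text{for all }v,\qquad\text{and}\qquad\beta r\le\mathbb Et. \tag{11}$$
In particular, every corner $a\ge2$ satisfies
$$0<(a-1)\hat w_a\,\mathbb Et\ \le\ \mathbb E\big[\hat f(a)-\hat f(a-t(a-1))\big]\ \le\ \beta(1-r)\ \le\ \theta\,\mathbb Et. \tag{12}$$

If $\hat w_{j+1}>0$, apply (12) to the corner $a\ge j+1$ with $\hat w_a=\hat w_{j+1}$. This gives $j\hat w_{j+1}\le\theta$ and completes (a).

From now on, let $u>1/k$. Then $\hat w_2>0$, so a corner $a\ge2$ exists, and (12) shows that $\beta>0$. We prove (b) with $\tau=\mathbb Et^2/\mathbb Et$.

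**Step 4: the heavy types bound $u$.** Put $u'=u-1/k$, $x_0=u'k/(2-\tau)$, and $j=\lceil x_0\rceil$. Then $1\le j<uk$, so $\hat w_{j+1}>0$. Let $a\ge j+1$ be the corner with $\hat w_a=\hat w_{j+1}$.

By (a) and nonnegativity of the slopes, $\hat w_{i+1}\ge u-i/k$ for $1\le i<k$. The slope of $x\mapsto\hat f(1+x)$ is therefore at least $u'-x/k$. It is also constant on $(j-1,a-1)$. So on $[0,a-1]$ it is at least
$$\chi(x)=u'-\frac{\min(x,x_0)}k.$$
Define $\psi(x)=\mathbb E\int_{(1-t)x}^x\chi(z)\,dz$. By (12), $\psi(a-1)\le\theta\,\mathbb Et$.

The function $\chi$ is non-increasing, and it is constant from $x_0$ on. For $x\ge x_0$, it follows that
$$\psi'(x)=\mathbb E\big[\chi(x)-(1-t)\chi((1-t)x)\big]\ \ge\ \psi'(x_0)=\mathbb Et\cdot\Big(u'-\frac{(2-\tau)x_0}k\Big)=0.$$
Since $a-1\ge x_0$,
$$\theta\,\mathbb Et\ \ge\ \psi(x_0)=\mathbb Et\cdot\Big(u'x_0-\frac{(2-\tau)x_0^2}{2k}\Big)=\mathbb Et\cdot\frac{ku'^2}{4-2\tau}.$$
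This is the first inequality in (b).

**Step 5: the light types bound $r$.** Define a Markov chain on $\{0,\dots,J\}$. From state $a$, draw $(t,t')$ from $\nu$, and move to the number of representatives that a random voter of light type $a$ has in a corresponding set $U$.

Let $\pi$ be a stationary distribution. Under $\pi$, the expected change of $f$ in one step is zero. By (11) and $\beta>0$, we get $\sum_a\pi(a)\delta_a\le0$. Since $\delta_a=-(1-r)+[a=0]-r[a=J]$, this means that
$$\pi(0)\le1-r+r\,\pi(J). \tag{13}$$

We compare the chain with a process on $k$ seats, some of which carry marks. In each step, draw $(t,t')$ and erase the marks on a uniformly random set of $tk$ seats. Then, with probability $t$, mark a uniformly random seat of that set. If there were fewer than $J$ red marks before the step, color the new mark red with probability $t'/t$. The number of red marks follows our chain. Start with a $\pi$-distributed number of red marks, and let the number of steps tend to infinity. The initial marks disappear almost surely.

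Count the steps backwards from the last one, and let $x_n$ be the fraction of seats that were last erased in step $n$. In the limit, $\sum_nx_n=1$ almost surely. Given the erased sets, step $n$ leaves a surviving mark with probability $x_n$, independently of the other steps. The red marks are among these marks, so
$$\pi(0)\ge\mathbb E\prod_n(1-x_n),\qquad\sum_aa\,\pi(a)\le1.$$
In particular, $r\pi(J)\le r/J\le1/k$.

Let $t_n$ be the value drawn in step $n$, and define $p_n$ as in Lemma 4. Given all the $t_n$, each seat is counted in $x_n$ with probability $p_n$. For two distinct seats, these events are nonpositively correlated, because the erased sets are independent uniform sets of prescribed sizes. Hence the conditional variance of $x_n$ is at most $p_n/k$, and $\mathbb E\|x-p\|_2\le1/\sqrt k$.

Put $\zeta(x)=(1-x)e^x$. On $[0,1]$ we have $0\le\zeta\le1$ and $|\zeta'(x)|\le ex$. Since both sequences sum to 1,
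$$\Big|\prod_n(1-x_n)-\prod_n(1-p_n)\Big|=\frac1e\Big|\prod_n\zeta(x_n)-\prod_n\zeta(p_n)\Big|\le\sum_n\frac{x_n+p_n}2\,|x_n-p_n|\le\|x-p\|_2.$$
Together with Lemma 4 and (13), this gives
$$1-\Lambda(\tau)-\frac1{\sqrt k}\ \le\ \pi(0)\ \le\ 1-r+\frac1k.$$
Thus $\Lambda(\tau)\ge r-2/\sqrt k$, which is the second inequality in (b). ∎
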